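# Minimax Bounds for Extreme Depth-based Quantile Regions with Pareto-type Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal Q=\{x\in\mathbb R^d: HD(x,P)\le\beta\}$ be the halfspace depth region with prescribed probability $p=O(1/n)$. He and Einmahl showed that it can be estimated with vanishing relative error. We ask how fast this error can vanish when, in addition to their conditions, all projections satisfy a uniform second-order Pareto condition with known exponent $\tau$. The tail index ranges over an interval $[\alpha_0,\alpha_1]$ on which its integer part is constant. For $d=2$ the minimax rate is

$$n^{-\frac{\tau}{1+2\tau}}\log(1/p)+n^{-\frac{\tau}{\alpha_1(1+\tau)}}+p^{\frac{2\tau}{3}},$$

whenever this tends to zero. The first term is the familiar univariate rate. The other two arise from converting a probability into a depth level. If the projections have exactly Pareto tails and $p$ is polynomially small, the minimax exponent is $\min(1/2,1/\alpha_1)$ in every dimension $d\ge2$. Under finite variance, therefore, even perfect univariate tails do not permit nearly root-$n$ estimation.

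**Key words.** Extreme value statistics, halfspace depth, minimax rate, multivariate quantile, Radon transform.

**JEL codes.** C13, C14.

## 1. Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with law $P$. Write $\Theta$ for the unit sphere and $H_{t,u}=\{x:u^Tx\ge t\}$. The halfspace depth and the quantile region of probability $p$ are

$$HD(x,P)=\inf_{u\in\Theta}P(H_{u^Tx,u}),\qquad \mathcal Q=\{x:HD(x,P)\le\beta\},$$

where $\beta$ is chosen so that $P\mathcal Q=p$. From a sample of size $n$, He and Einmahl (2014) construct an estimator with $P(\mathcal Q\Delta\widehat{\mathcal Q}_n)/p\to0$ in probability, even for $p$ of order $1/n$. Their conditions on $P$ are the following.

**Assumption 1.** *There is a measure $\nu$ such that $P(tE)/\mathbb P(\|X\|\ge t)\to\nu(E)<\infty$, as $t\to\infty$, for all Borel sets $E$ bounded away from $0$ with $\nu(\partial E)=0$, and $\inf_u\nu(H_{1,u})>0$. For some $\alpha=1/\gamma>0$, $t^\alpha\mathbb P(\|X\|\ge t)$ has a positive finite limit. The distribution functions of all $u^TX$, and the distribution and quantile functions of $\|X\|$, are continuous. Each contour $\{HD=\beta\}$, $\beta>0$, is a $P$-null set.*

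Our aim is to find out how far consistency can be strengthened to a rate. Depth is defined through projections, so we impose the standard univariate second-order condition on each of them.

**Assumption 2.** *There is a function $h\ge\delta>0$ on $\Theta$ such that*

$$|t^\alpha P(H_{t,u})-h(u)|\le Bt^{-\alpha\tau},\qquad t\ge1,\ u\in\Theta .$$

*Here $B>0$ and $\tau\in(0,\infty]$. The value $\tau=\infty$ means that the left side is zero.*

Under this condition, the contour at a given extreme *depth* can be estimated at the univariate rate (Remark 2). One might expect the same for the region with a given *probability*, since $p/\beta$ converges to a constant (He and Einmahl, 2014, Lemma 5). We show that this is false.

The main obstruction comes from corners of the limiting contour. Moving tail mass through an angle $1/N$ near a corner changes $p/\beta$ by an amount of order $1/N$. This can be done essentially beyond radius $N$, while keeping every projection exactly Pareto. For $N\asymp n^\gamma$ the sample cannot detect the change, which gives a barrier $n^{-\gamma}$ when $\gamma<1$. This is much slower than $n^{-1/2}$ for the values $\gamma\approx0.16$ to $0.25$ that He and Einmahl report for stock returns.

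The closest lower bounds are univariate. Hall and Welsh (1984) obtained the rate $n^{-\tau/(1+2\tau)}$ for the tail index, and Novak (2014) treats high quantiles. Drees and Huang (1998) and Zhang et al. (2023) give optimal rates for tail dependence, under conditions on the joint tail and in linear factor models respectively. On the estimation side, Einmahl et al. (2015) prove ratio consistency for extreme depths, and Pere et al. (2024) study extreme regions of elliptical laws. To our knowledge, the additional terms in our rate are new.

For non-integer $\alpha$, the tails of the projections determine $\nu$ (Basrak et al., 2002; Boman and Lindskog, 2009). They do not determine $P$ outside a ball, because the exterior Radon transform has null functions that are homogeneous of integer degree (Quinto, 1982; Boman and Lindskog, 2009). These classical null functions underlie both our main example and our estimator.

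Section 2 states the bounds and defines the estimator. Section 3 describes the examples, and Section 4 contains the proofs.

## 2. Main Results

Fix an integer $m\ge1$ and an interval $I=[\alpha_0,\alpha_1]\subset[m-1,m)$ with $0<\alpha_0<\alpha_1$. Every $\alpha>0$ belongs to such an interval. Let $\mathcal P_\tau$ be the class of laws satisfying Assumptions 1 and 2 with $\alpha\in I$. The constant $B>0$ is arbitrary, and $\delta$ is any positive number below a threshold depending on $d$ and $I$.

Put $a_n=n^{-\tau/(1+2\tau)}$. For $\tau=\infty$, exponents are read as limits and $p^\infty=0$.

**Assumption 3.** *$p=p_n$ satisfies $np=O(1)$ and $a_n\log(1/p)\to0$.*

Define

$$r_n=a_n\log(1/p)+n^{-\frac{\tau}{\alpha_1(1+\tau)}}+p^{\frac{2\tau}{d+1}}.$$

**Theorem 1.** *Let $d\ge2$ and $\tau\in(0,\infty]$. Under Assumption 3 there is a $c>0$ such that, for all large $n$,*

$$\inf_{\widehat{\mathcal Q}}\ \sup_{P\in\mathcal P_\tau}\mathbb P\left(\frac{P(\mathcal Q\Delta\widehat{\mathcal Q})}{p}\ge c\,r_n\right)\ge\frac14,$$

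*where the infimum is over all estimators based on $n$ independent observations.*

For the upper bound let $\tau<\infty$, and set

$$\omega=d-2+(1+\tau)\max(\alpha_1,1),\qquad M=\lceil\omega\rceil,\qquad \zeta=\begin{cases}3/2,&d=2,\\ d,&d\ge3.\end{cases}$$

We split the sample in two. As this affects only constants, we suppose that each half has size $n$.

The first half gives the tail index and the shape of the region. Let $Y_i(u)$ be the $i$-th largest projection of these observations on $u$, and let $k=\lceil a_n^{-2}\rceil$. Let $1/\widehat\alpha$ be the point of $[1/\alpha_1,1/\alpha_0]$ nearest to $\log_2(Y_k(e_1)/Y_{2k}(e_1))$, and put

$$\widehat f(x)=Y_k(e_1)\sup_{u\in\Theta}\frac{u^Tx}{Y_k(u)},\qquad \widehat K=\{\widehat f\le1\}.$$

The convex set $\widehat K$ is a rescaled central region of the sample depth. By Lemma 2 below, there is a $\varrho\in(0,1)$, depending only on the class, such that with probability tending to one these quantities are well defined and

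$$\{\|x\|\le\varrho\}\subset\widehat K\subset\{\|x\|\le1/\varrho\}.\tag{1}$$

Otherwise we return the empty set.

The second half gives the scale. Take a smooth radial probability density $\kappa$ supported in $\{\|x\|\le\varrho/4\}$, and write $\kappa_L=L^d\kappa(L\,\cdot)$. Define

$$\phi_j=\mathbb 1_{\widehat K^c}*\kappa_{2^j},\qquad \psi_0=\phi_0,\qquad\psi_j=\phi_j-\phi_{j-1}\quad(j\ge1).$$

Let $\widehat F_j(t)$ be the average of $\psi_j(X_i/t)$ over the second half. Each resolution $j$ has its own threshold

$$T_j=(n\,2^{2j\omega})^{1/(\widehat\alpha(1+2\tau))},\qquad 0\le j\le J=\big\lfloor\log_2\min(n^{\tau/\omega},p^{-\tau/\zeta})\big\rfloor,$$

so that finer details are extrapolated from more extreme observations. We extrapolate within the space

$$\mathcal V_\alpha=\operatorname{span}\{t^{-\alpha},t^{-m},t^{-m-1},\dots,t^{-M}\}.$$

Fix a nonzero weight $0\le w\in C_c^\infty(1,2)$, and let $\widehat q_j\in\mathcal V_{\widehat\alpha}$ minimize

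$$\int_1^2\big(\widehat F_j(\lambda T_j)-q(\lambda T_j)\big)^2w(\lambda)\,d\lambda .$$

Let $\mathcal T=[C_0^{-1}p^{-1/\widehat\alpha},C_0p^{-1/\widehat\alpha}]$, where $C_0$ is a large constant depending only on the class. Let $\widehat t$ be the smallest minimizer of $|\sum_{j\le J}\widehat q_j(t)-p|$ over $\mathcal T$. The estimator is

$$\widehat{\mathcal Q}_n=\{x:\widehat f(x)>\widehat t\,\}.$$

**Theorem 2.** *Let $d\ge2$ and $\tau<\infty$. Under Assumption 3, uniformly over $\mathcal P_\tau$,*

$$\frac{P(\mathcal Q\Delta\widehat{\mathcal Q}_n)}p=O_{\mathbb P}(\bar r_n),\qquad \bar r_n=a_n\log(1/p)+n^{-\tau/\omega}+p^{\tau/\zeta}.$$

**Corollary 1.** *(a) For $d=2$ and $\tau<\infty$, under Assumption 3, the minimax rate over $\mathcal P_\tau$ is $r_n$.*

*(b) Let $d\ge2$, $np=O(1)$ and $\log(1/p)=O(\log n)$. Over $\mathcal P_\infty$, no estimator has a rate faster than $n^{-\min(1/2,1/\alpha_1)}$. For every $\varepsilon>0$, the rate $n^{-\min(1/2,1/\alpha_1)+\varepsilon}$ is attained.*

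**Remark 1.** For $d=2$ and $p=1/n$, the minimax exponent is

$$\frac{\tau}{\max\{1+2\tau,\ \alpha_1(1+\tau),\ 3/2\}}.$$

All three regimes occur, and for $\alpha_1>2$ the second applies for every $\tau$. For $d\ge3$ and finite $\tau$, our bounds do not match in general. The estimator uses the parameters of the class, and we do not address adaptation to them.

**Remark 2.** Suppose that $\beta$ is given instead of $p$, and satisfies Assumption 3. By Lemmas 1 and 2, the contour $\widehat{\mathcal C}=\{\widehat f=Y_k(e_1)(k/(n\beta))^{1/\widehat\alpha}\}$ satisfies, for $\tau<\infty$ and every $d$,

$$\sup_{x\in\widehat{\mathcal C}}|\log HD(x,P)-\log\beta|=O_{\mathbb P}(a_n\log(1/\beta)).$$

When $p$ is given, Theorem 1 also holds for this loss, for contour estimators that meet every ray from the origin (see the end of its proof). Hence the two versions of the problem in Remark 1 of He and Einmahl (2014) can have different optimal exponents.

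## 3. Examples

Write $\mathcal Q_i$ for the region of probability $p$ under $P_i$. Call $(P_0,P_1)$ an *$\varepsilon$-pair* if

$$P_1\le2P_0,\qquad n\int\left(\frac{dP_1}{dP_0}-1\right)^2dP_0\le\frac12,\qquad |P_1(\mathcal Q_0)-p|\ge\varepsilon p .$$

Such laws cannot be told apart reliably, although their regions differ. In the first two propositions, $np=O(1)$, $n$ is large, $B>0$ is arbitrary, and $\delta$ is small in terms of $d$ and $\alpha$. Both laws satisfy Assumptions 1 and 2 with the same $\alpha$, so knowing the tail index does not help.

**Proposition 1.** *Let $\alpha>1$ and $\tau\in(0,\infty]$. There is an $\varepsilon$-pair with $\varepsilon\asymp n^{-\tau/(\alpha(1+\tau))}$ such that $P_i(\|x\|\ge t)=t^{-\alpha}/2$ for $t\ge1$ and $i=0,1$.*

*If $\tau=\infty$ and $np\asymp1$, the two laws can in addition be chosen to have the same $\nu$ and to agree on every $H_{t,u}$ with $t\ge1$. Their depth functions then coincide outside a fixed ball.*

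The second example shows that the rate deteriorates with the dimension, even when the shape of the region is known.

**Proposition 2.** *Let $\alpha>0$ and $\tau<\infty$. There is an $\varepsilon$-pair of spherically symmetric laws with $\varepsilon\asymp p^{2\tau/(d+1)}$.*

The last example explains the integer powers in $\mathcal V_\alpha$. He and Einmahl's estimator is a plug-in version of

$$\widetilde{\mathcal Q}_n=U(n/k)\big(k\nu(S)/(np)\big)^\gamma S,\qquad S=\{z:HD(z,\nu)\le1\},$$

where $U(n/k)$ is the $(1-k/n)$-quantile of $\|X\|$ and $k$ is an intermediate sequence.

**Proposition 3.** *Let $\alpha>1$ and $m=\lfloor\alpha\rfloor+1$. There is a fixed law satisfying Assumptions 1 and 2 with $\tau=\infty$, and with an exactly Pareto radial tail, such that*

$$P(\mathcal Q\Delta\widetilde{\mathcal Q}_n)/p\ge c\,p^{(m-\alpha)/\alpha}$$

*for all small $p$ and all $k\le n/2$.*

For non-integer $\alpha>2$ and $p=1/n$, this is polynomially larger than $n^{-1/\alpha}$. The approximation $\widetilde{\mathcal Q}_n$ thus misses the optimal exponent even with the true $\gamma$, $\nu$ and $U$.

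## 4. Proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $j$ or $P$. Put

$$f(x)=\sup_{u\in\Theta}\frac{u^Tx}{h(u)^{\gamma}}.$$

This function is convex and positively homogeneous. Since $\delta\le h\le1+B$, we have $f(x)\asymp\|x\|$. Covering the complement of a ball by $2d$ halfspaces gives $\mathbb P(\|X\|\ge t)\le Ct^{-\alpha}$ for all $t>0$.

**Lemma 1.** *Under Assumptions 1 and 2, $HD(x,P)=f(x)^{-\alpha}(1+O(\|x\|^{-\alpha\tau}))$ for $\|x\|\ge C$, with no error term if $\tau=\infty$. For small $p$ we have $\beta\asymp p$ and*

$$\{f\ge\beta^{-\gamma}(1+Cp^\tau)\}\subset\mathcal Q\subset\{f\ge\beta^{-\gamma}(1-Cp^\tau)\}.$$

*Proof.* For every $u$ we have $u^Tx\le f(x)h(u)^\gamma$, so

$$P(H_{u^Tx,u})\ge P(H_{f(x)h(u)^\gamma,u})=f(x)^{-\alpha}(1+O(\|x\|^{-\alpha\tau})).$$

Directions approaching the supremum in $f(x)$ give the reverse bound.

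The region $\mathcal Q$ contains a halfspace of probability $\beta$, so $\beta\le p$. The depth is bounded below on bounded sets. Hence $\mathcal Q\subset\{\|x\|\ge c\beta^{-\gamma}\}$ and $p\le C\beta$. The inclusions follow. □

For a probability measure $\sigma$ on $\Theta$, define $P_\sigma$ as follows. It spreads mass $1/2$ uniformly on the unit ball. Outside the ball, in polar coordinates $x=rv$, it equals $\frac12\alpha r^{-\alpha-1}dr\,\sigma(dv)$. Its projections are exactly Pareto on $[1,\infty)$, with

$$h(u)=\tfrac12\int(u^Tv)_+^\alpha\,\sigma(dv).$$

Each of our examples is equivalent to an absolutely continuous $P_\sigma$ with $\inf h>0$. All parts of Assumption 1 will be evident from the constructions except the last, which we check now. Every open slab has positive probability, and the infimum defining the depth is attained. So an interior point of the convex set $\{HD\ge\beta\}$ has depth greater than $\beta$, as one sees by moving it slightly along a minimizing direction. The contour therefore lies in the boundary of a convex set, which is Lebesgue null.

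*Proof of Proposition 1.* Let $t_0=n^{1/(\alpha(1+\tau))}$. Let $N$ be the largest odd integer with $Nt_0\le c_1n^{1/\alpha}$, where $c_1$ is a small constant chosen below. We need an $\varepsilon$-pair with $\varepsilon\asymp1/N$. Let $\ell$ be the smallest even integer greater than $\alpha$.

*Step 1: the radial profile.* The function

$$D(s)=\left(\frac{\sin(N\arcsin s)}{Ns}\right)^{2\ell}$$

is an even polynomial of degree at most $2\ell N$, with $D(0)=1$. On $[0,1]$ it satisfies $0\le D(s)\le\min(1,(Ns)^{-2\ell})$. For real $z$,

$$D(iz)=\left(\frac{\sinh(N\operatorname{arsinh}z)}{Nz}\right)^{2\ell}\ge1 .$$

If $\alpha$ is an even integer, put $g=D$. Otherwise we use the classical device for approximating $|s|^\alpha$ by polynomials (Bernstein, 1938), and put

$$g(s)=c_\alpha D(s)\int_0^\infty\frac{z^{\alpha-\ell+1}}{(1+z^2)D(isz)}\,dz,\qquad c_\alpha^{-1}=\int_0^\infty\frac{z^{\alpha-\ell+1}}{1+z^2}\,dz .$$

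A change of variable gives

$$s^\alpha(1-g(s))=c_\alpha s^\ell\int_0^\infty\frac{1-D(s)/D(iz)}{s^2+z^2}\,z^{\alpha-\ell+1}dz ,$$

and the fraction is an even polynomial in $s$ for each $z$.

In both cases, then, $s^\alpha(1-g(s))$ is an even polynomial of degree at most $3\ell N$, and $0\le g\le D$ on $[0,1]$. Also, $D(y/N)\to(\sin y/y)^{2\ell}$ locally uniformly in $y\in\mathbb C$. By dominated convergence,

$$g(y/N)\ \text{converges uniformly on }[0,1]\text{ to a continuous positive function.}\tag{2}$$

Set $\Omega(s)=\int_0^sg(y)\alpha y^{\alpha-1}dy$. Then $\Omega(s)-s^\alpha$ is an even polynomial of degree at most $3\ell N$, and $\Omega(1)\le CN^{-\alpha}$.

*Step 2: the angular profile.* On the circle $v_\theta=(\cos\theta,\sin\theta,0,\dots,0)$, let $\mu_0$ be the probability measure whose density is proportional to the Jackson kernel

$$D(\sin\theta)=\Big(\frac1N\sum_{|j|<N/2}e^{2ij\theta}\Big)^{2\ell}.$$

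This kernel has integral of order $1/N$, and $\int\sin^2\theta\,d\mu_0\le CN^{-2}$.

Put $d\mu=\cos(6\ell N\theta)\,d\mu_0$. Its density is a combination of the functions $\cos2j\theta$, $2\ell N\le j\le4\ell N$, with nonnegative coefficients whose sum is of order $N$. Thus $\mu$ is invariant under $v\mapsto-v$ and annihilates polynomials of degree at most $3\ell N$. Since $\int_0^{2\pi}|\sin\theta|\cos2j\theta\,d\theta=-4/(4j^2-1)$,

$$-\int|\sin\theta|\,d\mu\asymp1/N.\tag{3}$$

Consider a bounded family of functions $\varphi$ on the circle such that, uniformly in the family as $\theta\to0$,

$$\tfrac14\sum_\pm\big(\varphi(\pm\theta)+\varphi(\pi\pm\theta)\big)=\tfrac12(\varphi(0)+\varphi(\pi))+b_\varphi|\theta|+o(\theta),\tag{4}$$

with $b_\varphi$ bounded. By symmetry, the left side has the same integrals as $\varphi$ against $\mu_0$ and $\mu$. For each $\epsilon>0$, it differs from $\frac12(\varphi(0)+\varphi(\pi))+b_\varphi|\sin\theta|$ by at most $\epsilon|\sin\theta|+C_\epsilon\sin^2\theta$. Therefore

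$$\int\Big(\varphi-\tfrac12(\varphi(0)+\varphi(\pi))-b_\varphi|\sin\theta|\Big)\,d\mu'=o(1/N),\qquad \mu'\in\{\mu_0,\mu\}.\tag{5}$$

*Step 3: a contour with a corner.* Let $\sigma_*$ put mass $1/4$ at each of $\pm e_1$, and spread mass $1/2$ uniformly on the cap $\{v_1\le-1/\sqrt2\}$. Let $h_*,f_*$ correspond to $P_{\sigma_*}$.

The function $h_*$ is continuous and positive. It satisfies $h_*(u)\ge(u_1)_+^\alpha/8$, with equality when $u_1\ge1/\sqrt2$. Hence $f_*(e_1)=8^\gamma$. Taking $u=(e_1\pm e_2)/\sqrt2$ gives

$$f_*(v_\theta)\ge8^\gamma(\cos\theta+|\sin\theta|).$$

So the derivative of $\theta\mapsto f_*(v_\theta)$ has a positive jump at $0$. By convexity of $f_*$, its jump at $\pi$ is nonnegative.

Let $\sigma_N$ be $\sigma_*$ with the two atoms replaced by $\mu_0/2$. As $\alpha>1$, the functions $\theta\mapsto(u^Tv_\theta)_+^\alpha$ satisfy (4) with $b_\varphi=0$. By (5), the function $h$ of $P_{\sigma_N}$ equals $h_*+o(1/N)$, uniformly on $\Theta$.

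*Step 4: the two laws.* Define the signed measure

$$\Xi(dr,dv)=\mathbb 1\{r\ge t_0\}\,g(t_0/r)\,\alpha r^{-\alpha-1}dr\,\mu(dv).$$

Its radial marginal vanishes, and $|\Xi|\le4P_{\sigma_N}$. Its total variation is at most

$$t_0^{-\alpha}\Omega(1)\le C/n.$$

For even $i$ with $0<i\le3\ell N$, we have $\int(u^Tv)_+^i\,d\mu=\frac12\int(u^Tv)^i\,d\mu=0$. Thus, for $t\ge t_0$,

$$\Xi(H_{t,u})=t_0^{-\alpha}\int\Omega\big(t_0(u^Tv)_+/t\big)\,\mu(dv)=t^{-\alpha}\int(u^Tv)_+^\alpha\,\mu(dv).\tag{6}$$

If $\tau=\infty$, then $t_0=1$. If $\tau<\infty$ and $1\le t\le t_0$, then

$$|t^\alpha\Xi(H_{t,u})-t_0^\alpha\Xi(H_{t_0,u})|\le Ct_0^\alpha/n\le Ct^{-\alpha\tau}.$$

For a small constant $\eta>0$, chosen after $c_1$, the laws $P_{\sigma_N}$ and $P_{\sigma_N}+\eta\Xi$ therefore satisfy Assumption 2. Their density ratio lies in $[1/2,3/2]$, and their $\chi^2$-divergence is at most $C\eta^2/n\le1/(2n)$.

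To make the laws absolutely continuous, apply to both an independent random rotation $O$ that has a density with respect to Haar measure and satisfies $\|O-\mathrm{Id}\|\le N^{-2}$. This preserves all the properties just listed. Call the resulting laws $P_0$ and $P_1$. The function $f_0$ of $P_0$ equals $f_*(1+o(1/N))$.

*Step 5: separation.* By Lemma 1, $\mathcal Q_0=\{f_0\ge t\}$ with $t\asymp p^{-\gamma}$. Put $s=t_0/t$ and $\Omega_n(y)=s^{-\alpha}\Omega(sy)$. Then

$$P_1(\mathcal Q_0)-p=\eta\,t^{-\alpha}\,\mathbb E\int\Omega_n(f_0(Ov))\,\mu(dv).\tag{7}$$

We have $\Omega_n'(y)=\alpha y^{\alpha-1}g(sy)$. Also $Ns\le Cc_1$, with $C$ independent of $c_1$, because $np=O(1)$. Choose $c_1$ so small that $Nsy\le1$ on $[\frac12\min_\Theta f_*,2\max_\Theta f_*]$. By (2), the $\Omega_n'$ are equicontinuous on this interval and bounded away from $0$ and $\infty$.

We may therefore replace $f_0(Ov)$ by $f_*(v)$ in the integral in (7), at a cost $o(1/N)$. By Step 3, the functions $\theta\mapsto\Omega_n(f_*(v_\theta))$ satisfy (4) with $b_\varphi\ge c$. Now (3) and (5) give $|P_1(\mathcal Q_0)-p|\ge cp/N$.

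For the last assertion, take instead $g(s)=(Ns)^{\ell-\alpha}D(s)$. We still have $0\le g\le1$ and $\Omega(1)\le CN^{-\alpha}$. Now $\Omega$ itself is an even polynomial, so the right side of (6) becomes $0$. Since $g(0)=0$, the two laws have the same $\nu$. The limit in (2) is positive on $(0,1]$, which suffices for Step 5 because $np\asymp1$ gives $Ns\asymp1$. The claim about depth follows from Lemma 1. □

*Proof of Proposition 2.* Let $P_0=P_\sigma$ with $\sigma$ uniform. Then $\mathcal Q_0=\{\|x\|\ge t_p\}$, where $t_p=(2p)^{-\gamma}$. Under $P_0$, the variable $y=t_p/\|x\|$ has density $p\alpha y^{\alpha-1}$ near $1$.

Choose a bounded function $\varphi$, supported in $[-1,1]$ and orthogonal to polynomials of degree at most $d$, with $\int_{-1}^0\varphi\ne0$. Put $\epsilon=p^{2\tau/(d+1)}$. Define the spherical law $P_1$ by adding $\eta p\,\varphi((y-1)/\epsilon)$ to the density of $y$, with $\eta$ small. Then $P_0/2\le P_1\le2P_0$, the $\chi^2$-divergence is $O(p\epsilon)=o(1/n)$, and $|P_1(\mathcal Q_0)-p|\asymp p\epsilon$.

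It remains to check Assumption 2. With $\Gamma(s)=\sigma\{v_1\ge s\}$,

$$(P_1-P_0)(H_{t,u})=\eta p\int\varphi\big((y-1)/\epsilon\big)\,\Gamma(ty/t_p)\,dy.$$

This vanishes for $t>2t_p$.

On $[0,\infty)$, $\Gamma(s)$ is a smooth function times $(1-s)_+^{(d-1)/2}$. On any interval of length $4\epsilon$, it is thus within $C\epsilon^{(d-1)/2}$ of a polynomial of degree at most $d$. Indeed, one can use $0$ if the interval is within $\epsilon$ of $1$, and a Taylor polynomial otherwise. For $t\le2t_p$, the display is therefore bounded in absolute value by

$$C\eta p\,\epsilon^{(d+1)/2}=C\eta p^{1+\tau}\le Bt^{-\alpha(1+\tau)}.\qquad\square$$

*Proof of Proposition 3.* Extend $h_*$ to an $\alpha$-homogeneous convex function on $\mathbb R^d$, so that $f_*(x)=\max\{u^Tx:h_*(u)\le1\}$. For $x=-e_1$, the maximizers form a convex set, which by symmetry contains a negative multiple of $e_1$. Near that point $h_*$ is strictly convex. So the maximizer is unique, and $f_*$ is differentiable at $-e_1$.

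By Step 3 above, $f_*$ is not differentiable at $e_1$. Hence $f_*(v)^m+(-1)^mf_*(-v)^m$ is not a polynomial on $\Theta$. There is thus a spherical harmonic $\varphi$, of degree greater than $m$ and of the same parity as $m$, with $\int f_*^m\varphi\,dv\ne0$. Take $\sigma$ with a continuous positive density, so close to $\sigma_*$ in the weak topology that the function $f$ of $P_\sigma$ also has $\int f^m\varphi\,dv\ne0$.

For small $\eta$, put

$$P=P_\sigma+\eta\,\mathbb 1\{r\ge1\}\,mr^{-m-1}dr\,\varphi(v)\,dv .$$

Since $m>\alpha$, this is a probability measure with the same radial law and the same $\nu$ as $P_\sigma$. It agrees with $P_\sigma$ on every $H_{t,u}$ with $t\ge1$, because $\int(u^Tv)_+^m\varphi\,dv=\frac12\int(u^Tv)^m\varphi\,dv=0$.

We have $\widetilde{\mathcal Q}_n=\{f\ge t\}$ with $t\asymp p^{-\gamma}$, and $P_\sigma(\widetilde{\mathcal Q}_n)=p$. Consequently,

$$P(\mathcal Q\Delta\widetilde{\mathcal Q}_n)\ge|P(\widetilde{\mathcal Q}_n)-p|=\eta t^{-m}\Big|\int f^m\varphi\,dv\Big|\ge cp^{m/\alpha}.\qquad\square$$

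*Proof of Theorem 1.* We use Le Cam's two-point argument. For an $\varepsilon$-pair and any set $\widehat{\mathcal Q}$,

$$\varepsilon p\le P_1(\mathcal Q_0\Delta\mathcal Q_1)\le2P_0(\mathcal Q_0\Delta\widehat{\mathcal Q})+P_1(\mathcal Q_1\Delta\widehat{\mathcal Q}).$$

The total variation distance between $P_0^n$ and $P_1^n$ is at most $\frac12(e^{1/2}-1)^{1/2}<\frac12$. So under one of the two laws, the relative error is at least $\varepsilon/3$ with probability at least $1/4$.

Propositions 1 and 2 with $\alpha=\alpha_1$ give the second and third terms of $r_n$. If $\alpha_1\le1$, the second term is dominated by the first and is not needed.

For the first term we use the perturbation of Hall and Welsh (1984), in the form given by Novak (2014). Take $P_0$ as in Proposition 2 with $\alpha=\alpha_0$. Put $T^\alpha=n^{1/(1+2\tau)}$ and $\eta=c_0a_n$, with $c_0$ small. Let $P_1$ be spherical, equal to $P_0$ on $\{\|x\|<T\}$, with

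$$P_1(\|x\|\ge r)=\tfrac12T^\eta r^{-\alpha-\eta},\qquad r\ge T.$$

On $\{r\ge T\}$ the density ratio is $(1+\eta/\alpha)(r/T)^{-\eta}\le2$. The $\chi^2$-divergence is at most $C\eta^2T^{-\alpha}=Cc_0^2/n$.

If $\tau=\infty$, then $T=1$. Otherwise, for $1\le r\le T$,

$$0\le T^\eta-r^\eta\le C\eta\log(T/r)\le Cc_0r^{-(\alpha+\eta)\tau}.$$

Conditioning on the direction of $X$ shows that $P_1\in\mathcal P_\tau$, with tail index $\alpha+\eta$. Finally,

$$1-P_1(\mathcal Q_0)/p=1-(t_p/T)^{-\eta}\asymp a_n\log(1/p).$$

Using for each $n$ the pair with the largest $\varepsilon$ proves the theorem.

For Remark 2, suppose a contour meets every ray and has loss at most $\epsilon\le1$ under both laws. By Lemma 1, $\mathcal Q_1$ then lies between two dilates of $\mathcal Q_0$ by factors $1+O(\epsilon+p^\tau)$. Thus $\varepsilon p\le2P_0(\mathcal Q_0\Delta\mathcal Q_1)\le Cp(\epsilon+p^\tau)$. Since $p^\tau=o(r_n)$, the same two-point argument applies. □

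Theorem 2 requires three more lemmas. From here on, $\tau<\infty$.

**Lemma 2.** *Uniformly over $\mathcal P_\tau$, for $i\in\{k,2k\}$,*

$$\sup_u\left|\frac{Y_i(u)}{(nh(u)/i)^\gamma}-1\right|=O_{\mathbb P}(a_n).$$

*Consequently,*

$$|\widehat\alpha-\alpha|+\sup_{x\ne0}\left|\frac{\widehat f(x)}{h(e_1)^\gamma f(x)}-1\right|=O_{\mathbb P}(a_n).\tag{8}$$

*Proof.* Let $P_n$ be the empirical measure of the first half. For the halfspaces contained in a set $E$, the maximal inequality for VC classes gives

$$\mathbb E\sup_H|P_n(H)-P(H)|\le C\sqrt{P(E)/n}$$

(van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Take $E=\{\|x\|\ge c(n/k)^\gamma\}$, and note that $k^{-1/2}\asymp(k/n)^\tau\asymp a_n$. Uniformly in $u$ and $t\ge c(n/k)^\gamma$, we obtain

$$nP_n(H_{t,u})=nh(u)t^{-\alpha}+O_{\mathbb P}(ka_n).$$

Evaluating at $t=(nh(u)/i)^\gamma(1\pm Ca_n)$, with $C$ large, proves the first claim. The second follows from the definitions. □

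In the next two lemmas, $\widehat K$ is a fixed convex body satisfying (1), and $L=2^j$. Since $\widehat f$ is $1/\varrho$-Lipschitz,

$$\mathbb 1\{\widehat f>1+\tfrac1{4L}\}\le\phi_j\le\mathbb 1\{\widehat f>1-\tfrac1{4L}\}.\tag{9}$$

It follows that, for $t>0$,

$$\int_1^2|\psi_j(x/(\lambda t))|\,d\lambda\le CL^{-1}\mathbb 1\{\|x\|\ge ct\}.\tag{10}$$

We first write $\psi_j$ as a signed mixture of halfspaces, using the Radon inversion formula. Convexity controls the weight of the halfspaces whose boundary passes near the origin.

**Lemma 3.** *There are smooth functions $G_u$ such that*

$$\psi_j(x)=\int_\Theta\int_0^\infty G_u(s)\,\mathbb 1\{x\in H_{s,u}\}\,ds\,du,$$

*and*

*(a) $\int_\Theta|G_u^{(i)}(s)|\,du\le CL^{d-2+i}$ for $0\le s\le\varrho/4$ and $0\le i\le M$;*

*(b) $\int_\Theta\|G_u\|_1\,du\le CL^{\zeta-1}$;*

*(c) $|\int_{\mathbb R}G_u\varphi|\le CL^{d-2}\|\varphi\|_{C^2}$ for all $u$ and all $\varphi\in C_b^2(\mathbb R)$.*

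*Proof.* Up to an additive constant, $\psi_j=\mathbb 1_{\widehat K}*\kappa_L^*$. Here $\kappa^*=-\kappa$ if $j=0$, and $\kappa^*=\kappa_{1/2}-\kappa$ otherwise. Write the Fourier transform of the radial function $\kappa^*$ as an even Schwartz function $\Lambda$ on $\mathbb R$, and put

$$V(s)=(2\pi)^{-d}\int_{\mathbb R}\Lambda(\xi)\frac{|\xi|^{d-1}}{i\xi}e^{i\xi s}d\xi,\qquad W(s)=L^{d-1}V(Ls).$$

Let $A_u(s)$ be the $(d-1)$-volume of $\widehat K\cap\{u^Tx=s\}$. Fourier inversion in polar coordinates gives

$$\mathbb 1_{\widehat K}*\kappa_L^*(x)=\tfrac12\int_\Theta(A_u*W')(u^Tx)\,du .$$

The integrand is even in $u$, and $\psi_j(0)=0$. So the representation holds with $G_u=A_u*W''$.

For $j=0$, $V''$ is integrable and has bounded derivatives, which gives (a)–(c). Let $j\ge1$. Then $\Lambda(\xi)=O(\xi^2)$, and integration by parts on each half-line yields $|V^{(i)}(s)|\le C(1+|s|)^{-d-1-i}$. Therefore

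$$\|W^{(i)}\|_1\le CL^{d-2+i},\qquad \sup_{|s|\ge\varrho/4}|W^{(i)}(s)|\le C.\tag{11}$$

Part (c) follows from $\int G_u\varphi=\int(A_u*W)\varphi''$.

(a) By Brunn's theorem, $A_u^{1/(d-1)}$ is concave on its support, which contains $[-\varrho,\varrho]$. On $(-3\varrho/4,3\varrho/4)$ we thus have $|A_u'|\le C$ and, as measures, $A_u''\le C\,ds$. Hence $|A_u''|\le2C\,ds-A_u''$ there.

Splitting $\widehat K$ into the ball of radius $\varrho$ and the remainder gives, for $|s|<\varrho$,

$$\int_\Theta A_u(s)\,du=c_d(\varrho^2-s^2)^{\frac{d-1}2}+c_d'\int_{\widehat K\cap\{\|x\|>\varrho\}}\Big(1-\frac{s^2}{\|x\|^2}\Big)^{\frac{d-3}2}\frac{dx}{\|x\|}.$$

The right side has a bounded second derivative on $(-3\varrho/4,3\varrho/4)$. So $\int_\Theta|A_u''|\,du\le C\,ds$ on this interval.

Take a smooth $\chi$ supported in the interval and equal to $1$ on $[-\varrho/2,\varrho/2]$. Then

$$G_u^{(i)}=(\chi A_u)''*W^{(i)}+((1-\chi)A_u)*W^{(i+2)}.$$

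Since $\int_\Theta|(\chi A_u)''|\,du\le C\,ds$, part (a) follows from (11).

(b) The function $A_u$ is bounded and unimodal, so $\|G_u\|_1\le C\|W'\|_1\le CL^{d-1}$. This settles $d\ge3$.

Let $d=2$ and $\epsilon=\varrho/(2L)$. The function $A_u$ is concave on its support $[s_-,s_+]$. Put $l_u=A_u(s_-+\epsilon)+A_u(s_+-\epsilon)$. Let $\bar A_u$ be continuous, equal to $A_u$ on $[s_-+\epsilon,s_+-\epsilon]$, zero outside $(s_-,s_+)$, and linear on the two remaining intervals.

Then $\bar A_u$ is concave on $[s_-,s_+]$, so $\bar A_u''$ has total variation $2l_u/\epsilon$. Concavity also gives $\|A_u-\bar A_u\|_1\le2\epsilon l_u$. By (11), $\|G_u\|_1\le CLl_u$.

It remains to show that $\int l_u\,du\le C\sqrt\epsilon$. This is a known chord estimate (cf. Podkorytov, 1991), and we include a proof. Let $b(\theta)$ be the support function of $\widehat K$ in direction $v_\theta$. The endpoints of the chord at level $b(\theta)-\epsilon$ show that

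$$b(\theta+\vartheta)+b(\theta-\vartheta)\ge2(b(\theta)-\epsilon)\cos\vartheta+A_{v_\theta}(b(\theta)-\epsilon)\sin\vartheta .$$

Integrate over $\theta$ and take $\vartheta=\sqrt\epsilon$. □

**Lemma 4.** *Let $F_j(t)=\int\psi_j(x/t)\,P(dx)$. For every $T>0$ there is a $q\in\mathcal V_\alpha$ such that $F_j=q+R_1+R_2$ on $[T,\infty)$, where*

$$|R_1(t)|\le Ct^{-\alpha}T^{-\alpha\tau}L^{\omega-1},\qquad |R_2(t)|\le Ct^{-\alpha(1+\tau)}L^{\zeta-1}.$$

*Moreover, for $\varphi\in C_c^\infty(1,2)$ and $t\ge T$,*

$$\Big|\int R_2(\lambda t)\varphi(\lambda)\,d\lambda\Big|\le C\|\varphi\|_{C^2}\,t^{-\alpha(1+\tau)}L^{d-2}.\tag{12}$$

*Proof.* Put $e_u(y)=P(H_{y,u})-h(u)y^{-\alpha}$. Then $|e_u(y)|\le Cy^{-\alpha(1+\tau)}$ for all $y>0$. By Lemma 3,

$$F_j(t)=\int_\Theta\int_0^\infty G_u(s)P(H_{ts,u})\,ds\,du.$$

Let $\chi$ be smooth, equal to $1$ on $(-\infty,\varrho/8]$ and to $0$ on $[\varrho/4,\infty)$. Put $s_0=\varrho/(8L)$. Split $G_u=G_u^0+G_u^1+G_u^2$, where:

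- $G_u^0$ is the Taylor polynomial of $G_u$ at $0$ of degree $M-1$, multiplied by $\mathbb 1_{[0,s_0]}$;
- $G_u^1=\chi G_u-G_u^0$;
- $G_u^2=(1-\chi)G_u$.

The part $G^2$ contributes a multiple of $t^{-\alpha}$, plus

$$R_2(t)=\iint G_u^2(s)\,e_u(ts)\,ds\,du.$$

The pointwise bound on $R_2$ follows from Lemma 3(b). Next, the function

$$s\mapsto\int e_u(\lambda ts)\varphi(\lambda)\,d\lambda=s^{-1}\int e_u(ty)\varphi(y/s)\,dy$$

has $C^2$-norm at most $C\|\varphi\|_{C^2}t^{-\alpha(1+\tau)}$ on $[\varrho/8,\infty)$. So (12) follows from Lemma 3(c).

For $G^1$, Lemma 3(a) and Taylor's formula with integral remainder give

$$\int_\Theta|G_u^1(s)|\,du\le CL^{d-2}\min(1,(Ls)^M)\,\mathbb 1\{s\le1\}.$$

Let $\omega'=\omega-d+2$, so that $\alpha(1+\tau)\le\omega'$ and $1<\omega'\le M$. The integral of the right side against $s^{-\omega'}ds$ is at most $CL^{\omega-1}$. Thus $G^1$ contributes a multiple of $t^{-\alpha}$, plus $O(t^{-\alpha(1+\tau)}L^{\omega-1})$.

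The part $G^0$ contributes

$$\sum_{i=1}^M t^{-i}\int_\Theta\frac{G_u^{(i-1)}(0)}{(i-1)!}\int_0^{ts_0}y^{i-1}P(H_{y,u})\,dy\,du .$$

For $t\ge T$, the inner integral equals

$$c_{i,u}+h(u)\int_{Ts_0}^{ts_0}y^{i-1-\alpha}dy+O\big((Ts_0)^{-\alpha\tau}(ts_0)^{i-\alpha}\big),$$

with $c_{i,u}$ independent of $t$. For $i\ge m$, this follows by bounding $\int_{Ts_0}^{ts_0}y^{i-1}e_u(y)\,dy$ directly, using $i-\alpha\ge m-\alpha_1>0$. For $i<m$ we have $i\le\alpha$. We then write that integral as $\int_{Ts_0}^\infty-\int_{ts_0}^\infty$ and absorb the first part in $c_{i,u}$. By Lemma 3(a), the error terms add up to at most

$$Ct^{-\alpha}T^{-\alpha\tau}L^{d-3+\alpha(1+\tau)}\le Ct^{-\alpha}T^{-\alpha\tau}L^{\omega-1}.$$

We have obtained the decomposition, with $q$ a linear combination of $t^{-\alpha},t^{-1},\dots,t^{-M}$ and, for integer $\alpha$, $t^{-\alpha}\log t$. But $F_j$, $R_1$ and $R_2$ are all $O(t^{-\alpha})$ as $t\to\infty$. So the coefficients of the terms that decay more slowly vanish, and $q\in\mathcal V_\alpha$. □

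*Proof of Theorem 2.* Fix $C_1$, and condition on a first half for which the left side of (8) is at most $C_1a_n$. By Lemma 2, it suffices to show that the conditional expected relative error is at most $C\bar r_n$ for large $n$, where $C$ may depend on $C_1$.

By Assumption 3, $t^{\widehat\alpha}\asymp t^\alpha$ for $c\le t\le Cp^{-\gamma}$. Also $T_j\le n^{1/\widehat\alpha}\le Cp^{-\gamma}$. The choice of $T_j$ and $J$ gives

$$T_j^{-\alpha\tau}L^{\omega-1}\asymp L^{-1}\sqrt{T_j^\alpha/n}\asymp\epsilon_j,\qquad\text{where }\epsilon_j=a_nL^{\frac\omega{1+2\tau}-1}\le L^{-1}.$$

Apply Lemma 4 with $T=cT_j\le\min(T_j,\frac14\min\mathcal T)$, and write $F_j=q_j+R_1+R_2$.

The weighted least squares fit of a function $F$ is

$$\Pi_jF(t)=\sum_{z\in\{\widehat\alpha,m,\dots,M\}}(t/T_j)^{-z}\int F(\lambda T_j)w_z(\lambda)\,d\lambda ,$$

where the $w_z\in C_c^\infty(1,2)$ are dual to the powers $\lambda^{-z}$. Their $C^2$-norms are bounded, because the Gram matrix of these powers is invertible and continuous in $\widehat\alpha\in I$. For $t\in\mathcal T$, it follows that

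$$|\Pi_jF(t)|\le Cp\,T_j^\alpha\max_z\Big|\int F(\lambda T_j)w_z(\lambda)\,d\lambda\Big|.\tag{13}$$

We bound, uniformly on $\mathcal T$, the four terms in

$$\widehat q_j-F_j=\Pi_j(\widehat F_j-F_j)+\Pi_j(R_1+R_2)+(\Pi_jq_j-q_j)-(R_1+R_2).$$

For the first term, (10) shows that the integrals in (13) are centered averages with standard deviation at most $CL^{-1}(nT_j^\alpha)^{-1/2}$. The expected supremum of this term is thus at most $Cp\epsilon_j$.

The second term is at most $Cp\epsilon_j$. This follows from (13), the bound on $R_1$, and (12), since $d-2\le\omega-1$.

For the third term, integrate $q_j=F_j-R_1-R_2$ against the dual kernels for the true $\alpha$. By (10) and Lemma 4, the coefficient of $(t/T_j)^{-\alpha}$ in $q_j$ is $O(T_j^{-\alpha}/L)$. Replacing this power by $(t/T_j)^{-\widehat\alpha}$ gives a function $\widetilde q_j\in\mathcal V_{\widehat\alpha}$ with

$$|q_j(t)-\widetilde q_j(t)|\le CL^{-1}t^{-\alpha}a_n\log(1/p),\qquad cT_j\le t\le Cp^{-\gamma}.$$

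Since $\Pi_j\widetilde q_j=\widetilde q_j$, the third term is at most $CpL^{-1}a_n\log(1/p)$.

The fourth term is at most $Cp(\epsilon_j+p^\tau L^{\zeta-1})$, by Lemma 4.

The sequence $\epsilon_j$ is geometric, with $\epsilon_0=a_n$ and $\epsilon_J\le2^{-J}$. Also $J=O(\log n)$, $p^\tau2^{J(\zeta-1)}\le2^{-J}$ and $2^{-J}\le2\bar r_n$. Write

$$\Phi(t)=\sum_{j\le J}F_j(t)=\int\phi_J(x/t)\,P(dx).$$

Summing the four bounds over $j$ gives

$$\mathbb E\sup_{\mathcal T}\Big|\sum_{j\le J}\widehat q_j-\Phi\Big|\le Cp\bar r_n.\tag{14}$$

We next remove the smoothing. On $[\frac14\min\mathcal T,4\max\mathcal T]$, the same bounds on $R_1$ and $R_2$ show that $\Phi$ is within $Cp\bar r_n$ of $q=\sum_jq_j\in\mathcal V_\alpha$. In particular $|q|\le Cp$ there. By equivalence of norms on $\mathcal V_\alpha$, which is uniform over $\alpha\in I$, also $|tq'(t)|\le Cp$.

Put $\Psi(t)=P\{\widehat f>t\}$. By (9),

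$$\Phi(t(1+2^{-J}))\le\Psi(t)\le\Phi(t(1-2^{-J})).$$

For $t,t'\in[\frac12\min\mathcal T,2\max\mathcal T]$, we conclude that

$$|\Psi(t)-\Phi(t)|\le Cp\bar r_n,\qquad|\Psi(t')-\Psi(t)|\le Cp\,(|t'/t-1|+\bar r_n).\tag{15}$$

Finally, let $t_*=(h(e_1)/\beta)^\gamma$ and $\mathcal Q_*=\{\widehat f>t_*\}$. Since $\beta\asymp p$, we have $t_*\in\mathcal T$ for large $C_0$. By Lemma 1 and (8), $\mathcal Q$ lies between the two sets $\{\widehat f>t_*(1\pm Ca_n)\}$. So (15) gives

$$|\Psi(t_*)-p|\le P(\mathcal Q\Delta\mathcal Q_*)\le Cp\bar r_n .$$

Let $Z=\sup_{\mathcal T}|\sum_j\widehat q_j-\Psi|$. By the definition of $\widehat t$,

$$|\Psi(\widehat t\,)-p|\le|\Psi(t_*)-p|+2Z.$$

The sets $\mathcal Q_*$ and $\widehat{\mathcal Q}_n$ are nested, so

$$P(\mathcal Q\Delta\widehat{\mathcal Q}_n)\le P(\mathcal Q\Delta\mathcal Q_*)+|\Psi(t_*)-\Psi(\widehat t\,)|\le Cp\bar r_n+2Z .$$

By (14) and (15), $\mathbb EZ\le Cp\bar r_n$. □

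*Proof of Corollary 1.* (a) For $d=2$, the rates $\bar r_n$ and $r_n$ coincide when $\alpha_1\ge1$. When $\alpha_1<1$, both middle terms are at most $a_n$, so $\bar r_n\asymp r_n$.

(b) The lower bound is Theorem 1 with $\tau=\infty$. For the upper bound, $\mathcal P_\infty\subset\mathcal P_\tau$ for every finite $\tau$. As $\tau\to\infty$, we have $\tau/(1+2\tau)\to1/2$, $\tau/\omega\to\min(1,1/\alpha_1)$ and $\tau/\zeta\to\infty$. Apply Theorem 2 with a sufficiently large $\tau$. □
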